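# The Optimal Global Rate of Combinatorial Reconditioning for Graph Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal gradient methods for graph total variation can be preconditioned by partitioning the edges into forests. Re-choosing the partition during the run is known to give a local linear rate governed by the number of forests. We ask how much re-choosing can achieve globally. On graphs with $n$ vertices and bounded arboricity, the answer is $\Theta(n^{2/3})$ iterations per halving of the dual optimality gap. A deterministic rule running in near-linear time attains this rate for all weights, data and starting points. The best bounds known for fixed partitions are $O(n^2)$, or $O(n)$ with momentum. No choice of forests improves the exponent $2/3$, even on outerplanar graphs of degree three. Rules that see only the active set or the slacks need $\Omega(n)$ iterations in the worst case.

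## 1 Introduction

*Reconditioning* means rebuilding the preconditioner of an iterative method as the iterate moves. Ye, Möllenhoff, Wu and Cremers [1] introduced a combinatorial version for graph total variation, in which the edges are repeatedly partitioned into forests according to the current active set. Their guarantee starts once the optimal active set has been identified, but their experiments show a speed-up much earlier. This raises a question: *what is the best global rate that any rule for re-choosing the forests can achieve?*

There are two difficulties.

**(i)** Away from the solution, the feasible moves form a directed network with widely varying capacities. The active set says little about this network.

**(ii)** A forest joins two vertices by at most one path. It can use parallel paths only by leaving flow at intermediate vertices, at a quadratic price.

We deal with (i) by building the forest from the residual network. Difficulty (ii) turns out to be the true limit, and it determines the exponent.

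Let $\mathcal G=(\mathcal V,\mathcal E,\omega)$ be a simple graph with positive weights, $n$ vertices, $m$ edges and no isolated vertices. Orient the edges arbitrarily and put $(Ku)_e=\omega_e(u_v-u_{v'})$ for $e=(v,v')$. The problem $\min_u G(u)+\|Ku\|_1$ has the dual

$$\min_{\|p\|_\infty\le1} J(p),\qquad J(p)=G^*(-K^\top p).$$

As in [1], $G^*$ is $C^2$, smooth and strongly convex. After rescaling $J$ we may assume $I\preceq\nabla^2G^*\preceq\kappa I$. We write $\operatorname{gap}(p)=J(p)-\min J$.

We fix a partition of $\mathcal E$ into *base forests* $\mathcal B_1,\dots,\mathcal B_\alpha$. The least possible $\alpha$ is the arboricity, which is at most 3 for planar graphs.

**Reconditioned proximal gradient (PG).** At iteration $k$, partition $\mathcal E$ into forests $\mathcal E_1,\dots,\mathcal E_L$. Define the positive definite matrix $T_k$ by $\|q\|_{T_k}^2=\sum_l\|K^\top q_l\|^2$, where $q_l$ equals $q$ on $\mathcal E_l$ and vanishes elsewhere. With $u^k=\nabla G^*(-K^\top p^k)$, set

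$$p^{k+1}=\arg\min_{\|p\|_\infty\le1}\ -\langle Ku^k,p\rangle+\frac t2\|p-p^k\|_{T_k}^2. \tag{1}$$

The table compares worst-case bounds for bounded $\alpha$ and $G(u)=\frac12\|u-f\|^2$.

| Choice of forests | Iterations per halving | Source |
|---|---|---|
| Fixed, coordinate descent | $O(n^2)$ | [5] |
| Fixed, with momentum | $O(n)$ | [5] |
| Any rule based on active sets or slacks | $\Omega(n)$ | Theorem 9 |
| The rule of Section 3 | $O(n^{2/3})$ | Corollary 7 |
| Any rule for (1) | $\Omega(n^{2/3})$ | Theorem 8 |

### 1.1 Related work on global rates

Forest preconditioners are due to Möllenhoff et al. [2] and rely on the tree solver of [3]. The global rates discussed in [1, 2] involve Hoffman's constant.

A fixed partition turns total variation denoising into decomposable submodular minimization. Nishihara, Jegelka and Jordan [4] proved explicit linear rates in that setting. Ene, Nguyen and Végh [5] determined the worst-case condition numbers. They obtained $O(\alpha n^2)$ block updates per unit of logarithmic accuracy, and $O(\alpha n)$ with acceleration. These are the best worst-case linear rates for forest splittings that we know of.

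A second line of work chooses blocks adaptively. Nutini, Laradji and Schmidt [6] study greedy block selection, including forest-structured blocks, with rates in terms of Polyak–Łojasiewicz constants. For convex network flow, a decomposition argument going back to Weintraub [7] shows that the best single augmentation recovers an $\Omega(1/m)$ fraction of the gap. We show that on sparse graphs the corresponding fraction for a forest is $\Theta(n^{-2/3})$.

Our construction borrows two ideas. Goldberg and Rao [8] split residual arcs at a capacity threshold. Bounding the distance to monotonicity by a matching of violated pairs is standard in property testing [9].

Unrestricted algorithms solve convex flow problems in almost-linear time [10]. Our results determine the power of iteration (1), and we claim no running-time record for the underlying problem.

## 2 Global convergence analysis

Fix a feasible $p$, let $u=\nabla G^*(-K^\top p)$, and call $u_v$ the *height* of $v$. We view an increment $q$ as the flow $y_e=\omega_eq_e$, whose vector of net outflows is $z=K^\top q$. For $e=(v,v')$, the residual capacities are

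$$r_{vv'}=\omega_e(1-p_e),\qquad r_{v'v}=\omega_e(1+p_e).$$

An *arc* is an ordered pair with positive residual capacity. A flow is *feasible* if it respects these capacities, that is, if $\|p+q\|_\infty\le1$. Its *gain* is $\langle u,z\rangle-\frac12\|z\|^2$. For $F\subseteq\mathcal E$, let $g(F)$ be the largest gain of a feasible flow supported on $F$.

On each forest $\mathcal E_l$, step (1) picks the feasible flow whose net outflow $z_l$ maximizes $\langle u,z_l\rangle-\frac t2\|z_l\|^2$. Comparing it with its multiples by numbers in $[0,1]$ gives

$$\langle u,z_l\rangle\ge t\|z_l\|^2. \tag{2}$$

Since $\|\sum_lz_l\|^2\le L\sum_l\|z_l\|^2$, the next iterate $p^+$ satisfies

$$J(p)-J(p^+)\ge\sum_l\Big(\langle u,z_l\rangle-\frac{\kappa L}2\|z_l\|^2\Big)\ge\Big(t-\frac{\kappa L}2\Big)\sum_l\|z_l\|^2. \tag{3}$$

**Lemma 1.**

*(i) For every $w\in\mathbb R^{\mathcal V}$,*

$$\operatorname{gap}(p)\le g(\mathcal E)\le\frac12\|u-w\|^2+\sum_{(v,v')}r_{vv'}(w_v-w_{v'})_+. \tag{4}$$

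*(ii) If $t\ge\kappa L$, then $J(p)-J(p^+)\ge\frac1t\sum_lg(\mathcal E_l)$.*

*(iii) Every forest $F$ satisfies $g(F)\le n^3\max_eg(\{e\})$.*

*Proof.* The elementary argument is given in the supplement. ∎

The global rate therefore depends on the share of $g(\mathcal E)$ that one forest can collect. We also want to keep the local behavior obtained in [1]. Let $M$ be a minimum spanning forest for the weights $|p_e|$, which is the first forest chosen by the greedy rule of that paper.

**Theorem 2.** *Run (1) from a feasible $p^0$ with at most $L$ forests and $t=\kappa L$. Suppose that at every iteration one of the forests, $F$, satisfies*

- *(B1) $g(F)\ge g(\mathcal E)/\Lambda$;*
- *(B2) $g(F)\ge g(M)$.*

*Then the following hold.*

*(i) Global linear convergence: $\operatorname{gap}(p^{k+1})\le\big(1-\frac1{\kappa L\Lambda}\big)\operatorname{gap}(p^k)$ for all $k$, and $p^k$ converges to a minimizer $p^*$.*

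*(ii) Local linear convergence: let $u^*=\lim u^k$. If $(Ku^*)_e\ne0$ whenever $|p^*_e|=1$, the factor improves to $1-\frac1{\kappa L}$ for all large $k$.*

*Proof.* (i) The contraction follows from (B1) and Lemma 1(i),(ii). By (3), $\frac t2\|p^{k+1}-p^k\|^2_{T_k}\le\operatorname{gap}(p^k)$. Only finitely many matrices $T_k$ occur, so the steps decay geometrically and the iterates converge.

(ii) We use the usual identification argument, as in [1]. The vector $Ku^k-tT_k(p^{k+1}-p^k)$ is normal to the box at $p^{k+1}$ and tends to $Ku^*$. Hence, for large $k$, we have $p^k_e=p^*_e$ whenever $|p^*_e|=1$. On the set $\mathcal I$ of remaining edges, $|p^k_e|$ stays bounded away from 1.

The forest $M\cap\mathcal I$ then spans every component of $(\mathcal V,\mathcal I)$. It therefore supports a unique $q$ with $K^\top q=K^\top(p^*-p^k)$. This $q$ tends to zero, so it is eventually feasible. By strong convexity its gain is at least $\operatorname{gap}(p^k)$. Now apply (B2) and Lemma 1(ii). ∎

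## 3 Combinatorial preconditioner

We now obtain (B1) with $\Lambda=O(\alpha^2n^{2/3})$. Throughout, $\lesssim$ hides absolute constants.

The construction works in *rounds*. A round receives a number $\gamma>0$ with $\gamma\ge\max_lg(\mathcal B_l)$ and looks for a forest of gain at least $2\gamma$. If it fails, we will exhibit a vector $w$ that makes (4) small. Put

$$\rho=3\sqrt\gamma,\qquad\tau=n^{1/6}\rho,\qquad\eta=\alpha\rho/\sqrt n.$$

**Arcs.** The *drop* of a walk is the height of its first vertex minus that of its last. An arc $a$ is *wide* if $r_a\ge\tau$. Any other arc is *steep* if its drop is at least $\rho$, and *narrow* otherwise.

Root the trees of each base forest and let each child *own* the edge to its parent. A vertex owns at most $\alpha$ edges. A narrow arc is an *entry arc* if its tail owns it, and an *exit arc* if its head does.

**Routes.** A *route* consists of an optional entry arc, then a walk of wide arcs, then an optional exit arc. The middle walk is its *core* and may be a single vertex. The *ends* of a route are its start and its finish. Its *type* $(\beta,\beta')\in\{0,1\}^2$ records whether the entry and exit arcs are present.

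The *resources* of a route are its ends and its narrow arcs, so there are at most four. A vertex has capacity $c_v=\tau$, and a narrow arc has capacity $c_a=r_a$. Shipping an amount along a route consumes that amount of each of its resources. A route is *open* while none of its resources is exhausted.

If some path of wide arcs has drop at least $\rho$, sending $\sqrt\gamma$ along it gains at least $3\gamma-\gamma$, and the round succeeds. We assume from now on that there is no such path. Every route then has drop less than $3\rho$.

**Cells.** The *scales* are the numbers $d=2^{-i}\rho\ge\eta$ with integer $i\ge0$. There are $O(\log n)$ of them, possibly none. At scale $d$, the *level* of $v$ is $\lfloor u_v/d\rfloor$. The *cell* $C=(d,\beta,\beta',j)$ consists of the routes of type $(\beta,\beta')$ that start at level $j$ and finish at level at most $j-2$.

We process the cells by decreasing scale. Within a scale we follow the type order $(0,0),(0,1),(1,0),(1,1)$, and the order is otherwise arbitrary. To process $C$, ship flow along its open routes until none is open. Let $\Phi_C$ be the total amount shipped, and call the routes that received flow *used*.

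Every route with drop at least $2d$ belongs to a cell of scale $d$, so it is closed after that scale. Consequently,

$$\text{open routes have drop}<4d\text{ when scale }d\text{ begins, and drop}<4\eta\text{ at the end.} \tag{5}$$

If there are no scales, the second assertion follows from $\rho<\eta$. By (5), the ends of used routes of $C$ have heights within $4d$ of $jd$. Define

$$I_C=[jd-8d,\ jd+8d].$$

**Lemma 3.** *If $I_C\cap I_{C'}=\emptyset$, the used routes of $C$ are vertex-disjoint from those of $C'$.*

*Proof.* Let the scales be $d,d'$, and let $I_C$ lie above $I_{C'}$. Take used routes $P$ of $C$ and $P'$ of $C'$. Each end of $P$ is higher than each end of $P'$ by more than $4d+4d'$.

Suppose they share a vertex $v$. If $v$ is on the core of $P$, follow $P$ up to $v$. Otherwise $v$ is an end of $P$, and we start there. Continue along $P'$ if $v$ is on its core, and stop at $v$ otherwise. This gives a route from an end of $P$ to an end of $P'$, all of whose resources belong to $P$ or $P'$. It was open when scale $\max(d,d')$ began, contradicting (5). ∎

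The next lemma extracts a forest from one cell. The order of the types is what prevents cycles through narrow arcs.

**Lemma 4.** *The edges of the used routes of $C=(d,\beta,\beta',j)$ contain a forest $F_C$ with*

$$g(F_C)\ge\min\Big\{\frac{d\tau}2,\ \frac{d^2\Phi_C}{4\alpha^2\tau}\Big\}. \tag{6}$$

*Proof.* Assume $\Phi_C>0$.

(i) We claim that if $\beta=1$, no start of a used route lies on the core of a used route. Suppose the start $v$ of $P$ lies on the core of $P'$. The part of $P'$ from $v$ onwards belongs to the earlier cell $(d,0,\beta',j)$. Its resources belong to $P$ or $P'$, so it was still open after that cell was processed, which is impossible.

Likewise, if $\beta'=1$, no finish lies on a core. Otherwise an initial part of a used route would have remained open in the earlier cell $(d,\beta,0,j)$. Finally, no vertex is both a start and a finish, because the levels differ.

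(ii) If $\beta=1$, keep at each start only the flow through its most heavily used entry arc. Then, if $\beta'=1$, do the same for the exit arcs at each finish. The remaining flow has value $\Phi'\ge\Phi_C/\alpha^2$.

By (i), its narrow arcs are pendant edges of its support. Hence every undirected cycle in the support, including a pair of opposite arcs, consists of wide arcs. Ignoring capacities for the moment, push flow around such a cycle until an arc vanishes, and repeat. This preserves nonnegativity, the net outflows and the flow on narrow arcs. The final support is a forest $F_C$.

(iii) Multiply the flow by $\lambda=\min\{\tau/\Phi',\,d/(2\tau)\}\le1$. Its value is now $\mu=\lambda\Phi'\le\tau$. No edge of a forest carries more than the value, so the wide arcs are within capacity. The narrow arcs were within capacity already.

Every start is higher than every finish by at least $d$, so $\langle u,z\rangle\ge d\mu$. Also $\|z\|_1=2\mu$ and $\|z\|_\infty\le\lambda\tau\le d/2$, so $\frac12\|z\|^2\le d\mu/2$. The gain is at least $d\mu/2$, which gives (6). ∎

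Call a cell *heavy* if the first term attains the minimum in (6), and *light* otherwise. The round tests the following candidates.

- **(a)** For each scale, type and residue modulo 17, take the union of the $F_C$ whose level $j$ has that residue.
- **(b)** Go through the heavy cells by decreasing scale, keeping a cell if its interval is disjoint from those already kept. Take the union of the corresponding $F_C$.

Within a candidate the intervals are disjoint. By Lemma 3 each candidate is a forest, and the gains of its parts add. The round succeeds if some candidate has gain at least $2\gamma$.

**Lemma 5.** *If the round fails, then $g(\mathcal E)\lesssim\alpha^2n^{2/3}\gamma$.*

*Proof.* (i) *Consequences of failure.* Each scale has 68 candidates of kind (a). Hence, for every scale $d$,

$$\sum_{C\text{ light of scale }d}d^2\Phi_C\le544\,\alpha^2\tau\gamma. \tag{7}$$

The scales of the cells kept in (b) sum to at most $4\gamma/\tau$. As in Vitali's covering lemma, their tripled intervals cover $Z=\bigcup_{C\text{ heavy}}I_C$. So the measure of $Z$ satisfies

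$$|Z|\le192\,\gamma/\tau. \tag{8}$$

(ii) *Heights that are monotone along wide arcs.* For a resource $x$, let $\delta_x=4d$ if $x$ was exhausted during scale $d$, and $\delta_x=4\eta$ if it was never exhausted. The drop of any route is at most the largest $\delta_x$ among its resources. This follows from (5), applied at the scale where the route closed, or at the end if it never closed.

Consider all routes that have no exit arc and finish at $h$. Define $\tilde w_h$ as the maximum over them of $u_v-\max(\delta_v,\delta_a)$. Here $v$ is the start and $a$ the entry arc, with $\delta_a=0$ if there is none. Then $\tilde w$ is nondecreasing along wide arcs, and

$$\begin{aligned}
|\tilde w_v-u_v|&\le\delta_v&&\text{for every vertex }v,\\
\tilde w_h&\ge u_v-\max(\delta_v,\delta_a)&&\text{for every entry arc }a=(v,h),\\
\tilde w_h&\le u_v+\max(\delta_v,\delta_a)&&\text{for every exit arc }a=(h,v).
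\end{aligned}\tag{9}$$

The lower bounds come from routes with a one-vertex core. For the upper bounds, apply the bound on drops to the maximizing route, extended by $a$ in the last line.

(iii) *Collapsing the heavy intervals.* Let $\psi(\theta)=\theta-|Z\cap(-\infty,\theta]|$. This function is nondecreasing, 1-Lipschitz and constant on each heavy interval. It moves no point by more than $|Z|$. Put $w_v=\psi(\tilde w_v)$.

Let $\varepsilon_x=0$ if $x$ is a resource of a used route of a heavy cell, and $\varepsilon_x=\delta_x$ otherwise. If $x$ is the vertex $v$, or a narrow arc owned by $v$, then

$$|\psi(u_v\pm\delta_x)-\psi(u_v)|\le\varepsilon_x.$$

For $\varepsilon_x=\delta_x$ this is the Lipschitz property. Otherwise $x$ was used in a heavy cell $C$ of some scale $d$. Then $\delta_x\le4d$, and $v$ is an end of a used route of $C$. Thus $[u_v-\delta_x,u_v+\delta_x]\subseteq I_C$, where $\psi$ is constant.

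Together with (9), this gives

$$|w_v-\psi(u_v)|\le\varepsilon_v. \tag{10}$$

It also shows that $w$ decreases by at most $2\varepsilon_v+\varepsilon_a$ along a narrow arc $a$ owned by $v$.

(iv) *Size of the errors.* If $\varepsilon_x>4\eta$, then $x$ was exhausted, and all of $c_x$ was consumed by light cells whose scale $d_C$ satisfies $4d_C\ge\varepsilon_x$. So for any set $X$ of resources and $\nu\in\{1,2\}$,

$$\sum_{x\in X}c_x\varepsilon_x^\nu\le(4\eta)^\nu\sum_{x\in X}c_x+4\sum_{C\text{ light}}(4d_C)^\nu\Phi_C.$$

The vertices have total capacity $n\tau$, and the narrow arcs at most $2\alpha n\tau$. Using (7) and $\sum_d1/d\le2/\eta$, we obtain

$$\sum_v\varepsilon_v\lesssim\alpha\sqrt{n\gamma},\qquad\sum_v\varepsilon_v^2\lesssim\alpha^2\gamma\log n,\qquad\sum_{a\text{ narrow}}r_a\varepsilon_a\lesssim\alpha^2\tau\sqrt{n\gamma}. \tag{11}$$

(v) *Evaluating (4).* By (8), (10) and (11),

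$$\tfrac12\|u-w\|^2\le n|Z|^2+\sum_v\varepsilon_v^2\lesssim n\gamma^2/\tau^2+\alpha^2\gamma\log n.$$

Wide arcs contribute nothing, since $w$ is nondecreasing along them. Narrow arcs contribute at most

$$4\alpha\tau\sum_v\varepsilon_v+\sum_{a\text{ narrow}}r_a\varepsilon_a\lesssim\alpha^2\tau\sqrt{n\gamma}.$$

It remains to treat the steep arcs. Write $\Delta_a$ for the drop of $a$. In each base forest, the steep arcs satisfy $\sum r_a\Delta_a<2\gamma$. Otherwise we could saturate them and scale the flow down until $\langle u,z\rangle=2\gamma$. Then $\|z\|\le\|z\|_1\le4\gamma/\rho$, and the gain would be at least $2\gamma-\frac89\gamma>\gamma$, contrary to the assumption on $\gamma$.

Over all steep arcs we therefore have $\sum r_a\Delta_a\le2\alpha\gamma$ and $\sum r_a\le2\alpha\gamma/\rho$. Since $\varepsilon_v\le4\alpha\rho$, inequality (10) bounds their contribution by $\sum r_a(\Delta_a+8\alpha\rho)\le18\alpha^2\gamma$.

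Altogether,

$$g(\mathcal E)\lesssim\frac{n\gamma^2}{\tau^2}+\alpha^2\tau\sqrt{n\gamma}+\alpha^2\gamma\log n.$$

Substituting $\tau=3n^{1/6}\sqrt\gamma$ proves the lemma. ∎

**Theorem 6.** *For every feasible $p$ there is a forest $F$ with $g(F)\ge g(M)$ and*

$$g(\mathcal E)\lesssim\alpha^2n^{2/3}g(F).$$

*It is found in $O(\log n)$ rounds.*

*Proof.* Start with the forest $F$ of largest gain among $\mathcal B_1,\dots,\mathcal B_\alpha,M$. If $g(F)=0$, no arc has positive drop, and (4) with $w=u$ gives $g(\mathcal E)=0$.

Otherwise run a round with $\gamma=g(F)$. On success, replace $F$ by the forest found and repeat. Each success at least doubles $\gamma$, and initially $\gamma\ge\max_eg(\{e\})$. By Lemma 1(iii), there are at most $3\log_2n$ successes. At the first failure, Lemma 5 applies. ∎

**Corollary 7.** *Run (1) with $t=\kappa(\alpha+1)$ and the partition $F,\mathcal B_1\setminus F,\dots,\mathcal B_\alpha\setminus F$, where $F$ is given by Theorem 6 at the current iterate. Then, from any feasible $p^0$,*

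$$\operatorname{gap}(p^k)\le(1-1/\varphi)^k\operatorname{gap}(p^0),\qquad\varphi=O(\kappa\alpha^3n^{2/3}).$$

*Under the condition in Theorem 2(ii), each sufficiently late iteration contracts the gap by $1-\frac1{\kappa(\alpha+1)}$.*

## 4 Implementation

We show that the forest of Theorem 6 can be computed in near-linear time. Arithmetic operations, including roots and rounding, have unit cost. We use two results of Sleator and Tarjan [11]. Dynamic trees support linking, cutting, path minima and path updates in $O(\log n)$ amortized time. A blocking flow in an acyclic network of size $O(m)$ can be found in $O(m\log n)$ time.

### 4.1 Constructing the preconditioner

A wide path of largest drop is found by graph searches from the vertices in decreasing order of height, never revisiting a vertex.

We process together the *batch* of cells with a given scale, type and residue of $j$ modulo 17. Consider the unexhausted starts whose level has this residue. From each, we may follow an unexhausted entry arc (required if $\beta=1$, forbidden if $\beta=0$) and then wide arcs. Label each possible core vertex with the largest level from which it is reached. The same ordered search computes these labels.

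Every core vertex of an open route in the cell of level $j$ has label $j$. Indeed, a larger label would be at least $j+17$, and splicing at that vertex would contradict (5). We therefore keep only

- wide arcs between equally labeled vertices, with infinite capacity;
- starts, with their entry arcs if required, whose level equals the label of the first core vertex;
- finishes, with their exit arcs if required, whose level is at least two below the label of the last core vertex.

Starts and finishes are represented by separate nodes, joined to a common source and sink. Each resource receives its remaining capacity.

To make this network acyclic, replace each strongly connected component of wide arcs by an in-tree to a root, followed by a separate copy of an out-tree from that root. Incoming arcs attach to the in-tree and outgoing arcs to the out-tree. This preserves reachability. Whether a route is open depends only on its resources, so one blocking flow processes the whole batch. Any path decomposition of it defines the used routes, and we need not compute one.

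The pruning in Lemma 4 takes two sweeps. Delete the unwanted entry arcs and restore conservation by reducing flows in topological order. Then treat the exit arcs in reverse order.

To cancel cycles, first cancel opposite arcs. Then insert the remaining arcs one at a time into a dynamic forest. When an arc closes a cycle, push flow against it until some arc of the cycle vanishes, and remove that arc. The cells of a batch are vertex-disjoint, so the batch costs $O(m\log n)$ in total.

### 4.2 Backward solver

Computing $g(F)$ for a forest is dual to total variation denoising on $F$ with data $u+K^\top p_F$, where $p_F$ equals $p$ on $F$ and vanishes elsewhere. The subproblems of (1) have the same form, with $u/t$ in place of $u$. Each is solved in $O(n\log n)$ time by the algorithm of [3], and the flow is recovered by eliminating leaves [2].

### 4.3 Discussion on complexity

A round has $O(\log n)$ batches and candidates, and there are $O(\log n)$ rounds. Reconditioning therefore costs $O(m\log^3n)$, independently of the weights and of the accuracy already reached. For bounded $\alpha$ and $\kappa$, the gap is reduced by a factor $\epsilon$ in $O(n^{5/3}\log^3n\,\log(1/\epsilon))$ operations, plus one evaluation of $\nabla G^*$ per iteration.

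## 5 Worst-case instances

Both lower bounds use the fused Lasso, $G(u)=\frac12\|u-f\|^2$. Here $\kappa=1$, $u=f-K^\top p$, and $J(p)=\frac12\|u\|^2$ up to a constant.

We allow any number $L_k$ of forests and any $t_k\ge(L_k+1)/2$. This includes $t_k=L_k$ and the locally optimal step size for the nested forests of [1]. By (3), each iteration decreases $J$ by at least $\frac12\sum_l\|z_l\|^2$.

### 5.1 Fused Lasso on a chain of ladders

**Theorem 8.** *For every integer $N\ge1$ there is an instance on an outerplanar graph with $n=18N^3$ vertices, maximum degree at most 3 and arboricity at most 2, with the following property. From $p^0=0$, every sequence of forest partitions needs more than $n^{2/3}/220$ iterations to halve the gap.*

*Proof.* Take two paths of $8N^3$ vertices each, called reservoirs. Between them place $N$ ladders, each with two rails of $N^2$ vertices joined by $N^2$ rungs. Connect these pieces in a chain by single bridges, attached to the reservoirs at their ends. Each ladder is entered at an end of its upper rail and left at an end of its lower rail.

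Rungs have weight $8N$, and all other edges have weight $8N^3$. Let $f$ be $1$ on the first reservoir, $-1$ on the second, and $0$ on the ladders. Spreading $8N^3$ units of flow evenly over the rungs of each ladder gives $u=0$. Hence $\operatorname{gap}(p)=\frac12\|u\|^2$ and $\operatorname{gap}(0)=8N^3$.

(i) *Required flow.* If the gap has been halved, then $\|u\|^2\le8N^3$. Since $\sum_vu_v=0$, the sum of $u$ over any vertex set is at most $\frac12\sqrt n\,\|u\|\le6N^3$. Every bridge thus carries at least $2N^3$. The $N$ bridges entering the ladders carry at least $2N^4$ in total.

(ii) *Flow in one iteration.* Fix a ladder with vertex set $W$, and let $\mathcal E_l$ contain its entering bridge. If $\mathcal E_l$ joins the two bridges of this ladder, delete one rung from the joining path. Let $S\subseteq W$ be the component of the entrance vertex in what remains of $\mathcal E_l$ on $W$.

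Only the entering bridge and the deleted rung leave $S$ in $\mathcal E_l$. The flow on a rung changes by at most $16N$. So the flow on the bridge increases by at most

$$16N+\sum_{v\in S}|(z_l)_v|\le16N+\sqrt{2N^2}\,\big\|z_l|_W\big\|.$$

The ladders are disjoint. By Cauchy–Schwarz, the total increase over the entering bridges is at most $16N^2+\sqrt{2N^3}\,(\sum_l\|z_l\|^2)^{1/2}$.

(iii) *Summation.* Over all iterations, the quantities $\sum_l\|z_l\|^2$ sum to at most $2\operatorname{gap}(0)=16N^3$. Halving the gap in $k$ iterations therefore requires

$$2N^4\le16kN^2+\sqrt{32k}\,N^3.$$

For $k\le N^2/32$ the right side is at most $\frac32N^4$. Finally, $N^2/32>n^{2/3}/220$. ∎

The partitions in Theorem 8 may depend on the data and on the solution. The proof also applies to exact minimization over one forest per iteration, so the factor $n^{2/3}$ in Theorem 6 is optimal as well.

### 5.2 Fused Lasso on a chain of four-cycles

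A *slack rule* chooses the partition and $t_k$, possibly at random, from the weighted graph and the entrywise absolute values $|p^0|,\dots,|p^k|$. This covers rules based on the active set, as well as the greedy rule of [1] with data-independent tie-breaking.

**Theorem 9.** *For infinitely many $n$ there is an unweighted planar graph of maximum degree 4 with the following property. For every slack rule there are $f$ and a feasible $p^0$ such that, with probability at least $1/2$, the gap is not halved within $n/180$ iterations.*

*Proof.* Let $s$ be odd, $2N+1=5s$ and $n=3N+1$. Take vertices $v_0,\dots,v_N$, and join $v_{j-1}$ to $v_j$ through each of two new vertices $b_j^0,b_j^1$. Draw independent uniform bits $\sigma_j$. Let $Q$ be the path $v_0,b_1^{\sigma_1},v_1,\dots,v_N$, which has $5s$ vertices. Call the other vertices *decoys*.

Let $p^0$ saturate the edges of $Q$ backwards, and all other edges away from their decoy. Choose $f$ so that $u^0$ equals $1/s$ on the first $s$ vertices of $Q$, $0$ on the rest of $Q$, and $2$ on the decoys. Note that $|p^0|\equiv1$ reveals nothing about $\sigma$.

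(i) *Decoy edges never move.* Suppose they have not moved so far. Descent gives $\|u^k|_Q\|\le1$. Solve a forest subproblem with the decoy edges frozen. By (2), $t_k\|z_l\|\le1$, so $u^k-t_kz_l\le2$ on $Q$. The frozen edges thus satisfy their optimality conditions too, and we have found the unique solution of the subproblem.

The optimal heights are $1/(5s)$ on $Q$ and $2$ on the decoys. They are reached by forward increments of at most 1 along $Q$, and no arc then has positive drop. Hence

$$\operatorname{gap}(p^k)=\tfrac12\Big(\|u^k|_Q\|^2-\frac1{5s}\Big).$$

(ii) *The front advances slowly.* Fix the random choices of the rule. We reveal the bits in order, up to an index $j_k$ at time $k$, starting with $j_0=(s-1)/2$. We maintain that $p^k=p^0$ beyond $v_{j_k}$, and that the revealed bits determine the run up to that vertex. They then also determine the next partition.

If $j_k<N$, reveal $\sigma_{j_k+1}$, and let $F$ be the forest containing the edge of $Q$ that leaves $v_{j_k}$. Continue revealing until the first $j\ge j_k+2$ for which $F$ misses an edge of $Q$ in the $j$-th cycle. Let $j_{k+1}$ be this index, or $N$ if there is none.

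The update decouples over the maximal subpaths of $Q$ that lie in one forest. Those beginning beyond $v_{j_k}$ have zero heights and do not move. So the invariant is preserved. Since $F$ contains at most one full side of each cycle, each further bit stops the process with probability at least $1/2$. Thus $\mathbb E[j_{k+1}-j_k]\le3$.

(iii) *Conclusion.* Let $k=\lfloor n/180\rfloor\le s/24$. By Markov's inequality, $j_k\le j_0+6k$ with probability at least $1/2$. In that event $u^k|_Q$ has sum 1 and is supported on at most $s+12k\le3s/2$ vertices. Therefore

$$\frac{\operatorname{gap}(p^k)}{\operatorname{gap}(p^0)}\ge\frac{2/3-1/5}{1-1/5}=\frac7{12}.$$

Averaging yields a fixed $\sigma$ for which this has probability at least $1/2$ over the choices of the rule. ∎

## 6 Discussion and conclusion

For fixed $\alpha\ge2$ and $\kappa$, the best possible forest reconditioning of PG halves the gap in $\Theta(n^{2/3})$ iterations in the worst case. The rule that attains this bound also retains a local rate independent of $n$. Slacks suffice for that local rate, but Theorem 9 shows that they cannot give the optimal global one.

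We have not optimized the constants or the dependence on $\alpha$, and we have not tested the rule numerically. Theorem 8 uses nonuniform weights, and Theorem 9 uses a chosen starting point. Neither theorem covers momentum or primal-dual extrapolation. We do not know whether combining these with reconditioning can lower the exponent.

## Supplementary material

*Proof of Lemma 1.* (i) Strong convexity gives $J(p)-J(p+q)\le\langle u,z\rangle-\frac12\|z\|^2$, which proves the first inequality. For the second, note that

$$\langle u,z\rangle-\tfrac12\|z\|^2\le\tfrac12\|u-w\|^2+\langle w,z\rangle,$$

and that every feasible flow has $\langle w,z\rangle\le\sum r_{vv'}(w_v-w_{v'})_+$.

(ii) By (3), the decrease is at least $\sum_l(\langle u,z_l\rangle-\frac t2\|z_l\|^2)$. The step maximizes each summand. Since $t\ge1$, the flow attaining $g(\mathcal E_l)$ remains feasible after division by $t$, and it gives that summand the value $g(\mathcal E_l)/t$.

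(iii) A flow on a forest satisfies $|y_e|\le\frac12\|z\|_1$, so $\|y\|^2\le\frac{n^2}4\|z\|^2$. Write $\Delta_e=u_v-u_{v'}$ for $e=(v,v')$. The gain of a feasible flow $y$ on $F$ is then at most

$$\sum_{e\in F}\Big(\Delta_ey_e-\frac{y_e^2}{n^2}\Big)=n^2\sum_{e\in F}\Big(\Delta_e\frac{y_e}{n^2}-\Big(\frac{y_e}{n^2}\Big)^2\Big).$$

Each summand on the right is the gain of a feasible flow on the single edge $e$, and there are fewer than $n$ summands. ∎
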